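# The price of obliviousness in all-norm routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider routing a fractional multicommodity flow in an undirected graph with $m$ unit-capacity edges so that all $\ell_p$ norms of the edge loads are small at once. The performance index of an algorithm is its worst competitive ratio over all $p$. It can be $\Omega(\sqrt m)$ even for algorithms that see the demands. We determine how much more is lost by not seeing them. On every graph there exists an oblivious algorithm whose index is within a factor
$$\exp\big(O((\log m)^{1/3}(\log\log m)^{2/3})\big)$$
of that of the best adaptive algorithm. This factor is optimal up to the constant in the exponent, even for planar graphs. If the index is taken over all symmetric norms, the worst-case factor is $\exp(\Theta(\sqrt{\log m}))$ instead. Neither upper bound can be attained by linear routings, such as electrical or tree routings.

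## 1 Introduction

An oblivious routing algorithm fixes a unit flow between each pair of vertices before any demands are known. Its competitive ratio compares its cost with that of the best routing of the actual demands. The subject began with the work of Valiant and Brebner [16] on the hypercube. For congestion, the $\ell_\infty$ norm of the edge loads, Räcke obtained a polylogarithmic ratio on every undirected $n$-vertex graph [13], and later the optimal ratio $O(\log n)$ [14]. Englert and Räcke [4] extended the latter bound to each $\ell_p$ norm, and Bhaskara and Vijayaraghavan [2] made their result algorithmic. Recently Goranci, Henzinger, Räcke and Sricharan [9] showed that one electrical routing with suitable resistances achieves it. In all of these results the routing depends on $p$.

Lawler and Narayanan [12] asked for one routing that serves every $p$, and introduced the performance index to measure this. They bounded the index of the electrical routing by $\sqrt m$ and by a constant times the mixing time. For graphs of conductance $\Phi$, Kelner and Maymounkov [11] obtained $O(\Phi^{-2}\log m)$, which Florescu, Kyng, Probst Gutenberg and Sachdeva [6] improved to $O(\Phi^{-1}\log m)$.

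Lawler and Narayanan also found graphs on which every algorithm has index $\Omega(\sqrt m)$. As they point out, this bound holds even for algorithms that know the demands: short paths and uncongested paths are simply in conflict. The question remains whether such conflicts are the only obstacle. If every demand on a graph has a routing that is good in all norms, must the graph have an oblivious routing that is nearly as good?

The closest result we know is the hop-constrained oblivious routing of Ghaffari, Haeupler and Zuzic [7], which controls congestion subject to a bound on path length. By grouping pairs according to distance, it can be used to treat the two norms $\ell_1$ and $\ell_\infty$. That routing is not linear, so the interpolation argument of [12] does not carry its guarantees to the other norms. We answer the question for all $\ell_p$ norms together, and for all symmetric norms together.

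## 2 Our results

Throughout, $G$ is a connected undirected graph with $m$ unit-capacity edges, parallel edges are allowed, and $m$ is sufficiently large. An algorithm is *adaptive* if its routing may depend on the demands. It is never told the norm. Let $\kappa_p(\mathcal A)$ be the competitive ratio of $\mathcal A$ in $\ell_p$, and let $\pi(\mathcal A)=\sup_{1\le p\le\infty}\kappa_p(\mathcal A)$.

We write $\mathrm{Obl}(G)$ and $\mathrm{Ad}(G)$ for the infimum of $\pi$ over oblivious and over adaptive algorithms. When the supremum defining $\pi$ ranges over all symmetric norms, we write $\pi_{\rm sym}$, $\mathrm{Obl}_{\rm sym}$ and $\mathrm{Ad}_{\rm sym}$. Our upper bounds are existence statements, and we do not consider running time.

**Theorem 2.1.** *For every graph $G$ and every adaptive algorithm $\mathcal B$ on $G$, there is an oblivious algorithm $\mathcal A$ such that*
$$\kappa_p(\mathcal A)\le \exp\big(O((\log m)^{1/3}(\log\log m)^{2/3})\big)\,\kappa_p(\mathcal B)\qquad\text{for all }p\in[1,\infty].$$
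*If the inequality is required only for $k$ prescribed values of $p$, the factor can be taken to be $(\log m)^{O(k)}$.*

Thus every trade-off between the $\ell_p$ norms that can be achieved adaptively can be achieved obliviously, up to a factor $m^{o(1)}$. In particular, $\mathrm{Ad}(G)$ determines $\mathrm{Obl}(G)$ up to this factor on every graph.

**Theorem 2.2.** *For every graph $G$,*
$$\mathrm{Obl}_{\rm sym}(G)\le \exp\big(O(\sqrt{\log m})\big)\,\mathrm{Ad}_{\rm sym}(G).$$

Both bounds are tight up to the constant in the exponent.

**Theorem 2.3.** *For every sufficiently large $m$ there are simple planar graphs $G$ and $G'$ with $m$ edges such that*
$$\frac{\mathrm{Obl}(G)}{\mathrm{Ad}(G)}\ge\exp\big(\Omega((\log m)^{1/3}(\log\log m)^{2/3})\big),\qquad \frac{\mathrm{Obl}_{\rm sym}(G')}{\mathrm{Ad}_{\rm sym}(G')}\ge\exp\big(\Omega(\sqrt{\log m})\big).$$

So obliviousness costs $O(\log n)$ for one $\ell_p$ norm, but can cost more than any power of $\log n$ for all of them together. Moreover, the $\ell_p$ norms and the symmetric norms, which behave identically in [12], have different prices.

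An oblivious algorithm is *linear* if its unit flows satisfy $a_{uv}+a_{vw}=a_{uw}$. Electrical routings with any resistances, tree routings, and mixtures of these are linear. Such algorithms cannot give the upper bounds above.

**Proposition 2.1.** *For every integer $r\geq 1$ there is a graph with $3(r^2+1)$ edges and $\mathrm{Obl}_{\rm sym}\le3$ on which every linear algorithm has $\pi\ge r/2$.*

The upper bounds use two known ideas. One is to route through the centers of growing clusters [1, 10]. The other is a minimax argument over edge weights [14, 4]. The new step is to let the adaptive algorithm determine, separately for each pair, in which of many metrics the clusters may grow. The exponent $1/3$ comes from the classical fact that $K$ tangents approximate a convex Lipschitz function on an interval with error $O(K^{-2})$; compare [3].

## 3 Definitions and Preliminaries

A norm on $\mathbb R^E$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on nonnegative vectors. For $\ell\in\mathbb R^E$ and a path or edge set $F$, we write $\ell(F)=\sum_{e\in F}\ell(e)$. Powers of vectors are taken coordinatewise, with $0^0=1$.

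**Definition 1.** A *demand* $D$ assigns a number $D(s,t)\ge0$ to each ordered pair of distinct vertices. A *routing* of $D$ places nonnegative weights of total $D(s,t)$ on the simple $s$–$t$ paths, for each pair $(s,t)$. Its *load* is the vector $x$ in which $x_e$ is the total weight of the paths through $e$. We then call $x$ a load of $D$. For a symmetric norm $X$, $\mathrm{opt}_X(D)$ is the least norm of a load of $D$.

Deleting cycles increases no load. Hence this definition is equivalent to the flow formulation in [12], and we may specify routes by walks.

**Definition 2.** An *adaptive algorithm* assigns a routing to each demand. It is *oblivious* if it fixes one distribution on paths for each pair $(s,t)$ and scales it by $D(s,t)$. Writing $\mathcal A(D)$ for the resulting load, we put
$$\kappa_X(\mathcal A)=\sup_{D\neq0}\frac{\|\mathcal A(D)\|_X}{\mathrm{opt}_X(D)}.$$

For a set $\Omega$ of pairs, $D|\Omega$ is the restriction of $D$ and $D(\Omega)$ is its total. Put $\tilde D(s,t)=D(s,t)+D(t,s)$. If $x$ is a load of $D$, then $2x$ is a load of $\tilde D$. Finally, let $L=\lceil\log_2m\rceil$.

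### 3.1 Some facts about loads and norms

Restricting a routing to disjoint sets of pairs gives the following.

**Fact 3.1.** *If $x$ is a load of $D$ and the sets $\Omega_j$ are disjoint, there are loads $x_j$ of $D|\Omega_j$ with $\sum_jx_j\le x$. In particular,*
$$\big\|(\mathrm{opt}_p(D|\Omega_j))_j\big\|_p\le\mathrm{opt}_p(D).$$

The next fact is the usual duality between routings and edge lengths.

**Fact 3.2.** *The value $\mathrm{opt}_X(D)$ is the maximum of $\sum_{s,t}D(s,t)\,\mathrm{dist}_\ell(s,t)$ over edge lengths $\ell\ge0$ of dual norm at most $1$.*

For real $k>0$, the *top-$k$ norm* of $x\ge0$ is
$$\|x\|_{(k)}=\max\Big\{\langle y,x\rangle:0\le y\le1,\ \sum_e y_e\le k\Big\}=\min_{\eta\ge0}\Big(k\eta+\sum_e(x_e-\eta)_+\Big).\tag{3.1}$$
For an integer $k\le m$, it is the sum of the $k$ largest entries. As in the work of Goel and Meyerson on simultaneous optimization [8], these norms control all symmetric norms.

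**Theorem 3.1 (Fan [5]).** *If $x,x'\geq0$ and $\|x\|_{(k)}\le\|x'\|_{(k)}$ for $k=1,\dots,m$, then $\|x\|_X\le\|x'\|_X$ for every symmetric norm $X$.*

### 3.2 Covers and minimax

**Theorem 3.2 (Awerbuch–Peleg [1]).** *There is a number $\beta\ge 1$ with $\beta=O(\log m)$ such that, for every shortest-path pseudometric on $G$ and every $R>0$, some family of vertex sets, called clusters, has the following properties. Each closed ball of radius $R$ lies in a cluster. Each cluster has diameter at most $\beta R$. Each vertex lies in at most $\beta$ clusters.*

We call such a family an *$R$-cover*.

**Lemma 3.1.** *Let $\mathcal F$ be a family of continuous concave functions on a compact convex set. Suppose that at each point some member of $\mathcal F$ is less than $\Lambda$. Then some finite convex combination of members is less than $\Lambda$ everywhere.*

*Proof.* By compactness, a finite subfamily satisfies the hypothesis. Apply the minimax theorem [15] to its convex combinations. ∎

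## 4 Using local charges to derive uniform bounds

Theorems 2.1 and 2.2 both follow from Proposition 4.1 and Lemma 4.1, applied to different systems of edge lengths.

### 4.1 Routing under many length functions

Let $(\ell_i)_{i\in I}$ be a finite system of nonnegative length functions on $E$. For $U\subseteq I$, let $\lambda_U=\max_{i\in U}\ell_i$, taken edge by edge, with $\lambda_\emptyset=0$. Let $d_U$ be the shortest-path pseudometric of $\lambda_U$.

**Definition 3.** For $\rho\ge1$, a *$\rho$-net* is a family $\mathcal T$ of subsets of $I$ such that every $U\subseteq I$ contains a member $\tau(U)\in\mathcal T$ with $\lambda_U\le\rho\lambda_{\tau(U)}$.

Fix a $\rho$-net with at most $T$ members, and put
$$H=3\rho^3\beta(\beta+2),\qquad h=2|I|+3.$$
For each $\tau\in\mathcal T$, fix a $1$-cover for $d_\tau$. For each vertex $u$, fix a cluster $C_\tau(u)$ containing the ball of radius $1$ about $u$. For a cluster $C$ of this cover, let $E_C$ be the set of edges with an endpoint in $C$, and let
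$$\Omega_{\tau,C}=\{(u,w):C_\tau(u)=C,\ d_\tau(u,w)>1\}.$$
For fixed $\tau$, the sets $\Omega_{\tau,C}$ are disjoint and each edge belongs to at most $2\beta$ of the sets $E_C$.

A *charging* is a partition of every $\Omega_{\tau,C}$ into sets $\Omega_{\tau,C,i}$, $i\in\tau$. We put $\Omega_{\tau,C,i}=\emptyset$ for $i\notin\tau$.

**Proposition 4.1.** *There are lists $\mathcal P_{\tau,C}$, each of at most $\beta^2T^2$ simple paths, with the following property. For any charging, every pair $(s,t)$ is joined by a walk made of at most $h$ simple paths, called segments. Whenever a segment $P$ and an index $i$ satisfy $\ell_i(P)>H$, there are $\tau$ and $C$ such that $P\in\mathcal P_{\tau,C}$ and $\Omega_{\tau,C,i}$ contains $(s,t)$ or $(t,s)$.*

*Proof.* Let $R=\rho(\beta+2)$. For each $\sigma\in\mathcal T$, take an $R$-cover for $d_\sigma$ and choose one vertex of each cluster as its center. Let $c_\sigma(v)$ be the center of a cluster containing the ball of radius $R$ about $v$. Then $d_\sigma(v,c_\sigma(v))\le\beta R$. Also, $c_\sigma$ takes at most $\beta$ values on the $d_\sigma$-ball of radius $R$ about any vertex, since all the clusters involved contain that vertex.

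Fix a simple $\lambda_\sigma$-shortest path $P_\sigma(a,b)$ for all $\sigma,a,b$. For each $\tau$ and each cluster $C$ of its $1$-cover, fix $u_C\in C$ and put
$$\mathcal P_{\tau,C}=\big\{P_{\sigma'}(c_\sigma(v),c_{\sigma'}(v')):\ \sigma,\sigma'\in\mathcal T,\ d_\sigma(u_C,v)\le R,\ d_{\sigma'}(u_C,v')\le R\big\}.$$
This list has at most $\beta^2T^2$ members.

Now fix $(s,t)$. For $u\in\{s,t\}$, let $\bar u$ be the other endpoint. Given $U\subseteq I$ and $u,v\in\{s,t\}$, call $(\tau,u)$ a *witness for $i$ at $(U,v)$* if
$$(u,\bar u)\in\Omega_{\tau,C_\tau(u),i},\qquad\lambda_U\le\rho\lambda_\tau,\qquad d_U(u,v)\le\rho.$$
A witness remains a witness when $U$ shrinks.

For each $v\in\{s,t\}$, run the following process. Start with $U=I$. As long as some $i\in U$ has a witness at $(U,v)$, delete one such $i$. Let $U_v$ be the final set.

**Claim 1.** *We have $U_s=U_t$ and $d_{U_s}(s,t)\le\rho$.*

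*Proof of Claim 1.* Suppose $d_{U_v}(s,t)>\rho$, and let $\tau=\tau(U_v)$. Then $d_\tau(s,t)>1$, so $(v,\bar v)\in\Omega_{\tau,C_\tau(v),i}$ for some $i\in\tau\subseteq U_v$. Thus $(\tau,v)$ is a witness for $i$ at $(U_v,v)$, and the process could not have stopped. Hence $d_{U_v}(s,t)\le\rho$ for both endpoints $v$.

Suppose the process for $t$ deletes an element of $U_s$, and consider the first such deletion. The current set contains $U_s$, so the witness used is also a witness at $(U_s,t)$. Since $d_{U_s}(s,t)\le\rho$, it is a witness at $(U_s,s)$ too. This contradicts the definition of $U_s$. So $U_s\subseteq U_t$, and the reverse inclusion follows by symmetry. ∎

From each endpoint $v$, go to $c_{\tau(I)}(v)$ along $P_{\tau(I)}$. Then visit $c_{\tau(U)}(v)$ for the successive sets $U$ in the process for $v$, reaching each along $P_{\tau(U)}$. Finally join the two last centers along $P_{\tau(U_s)}$. This gives at most $h$ segments.

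The two initial segments have $\lambda_I$-length at most $\rho\beta R\le H$, so there is nothing to prove for them. Every other segment has the form
$$P=P_{\sigma'}(c_\sigma(v),c_{\sigma'}(v')),\qquad\sigma=\tau(U),\quad\sigma'=\tau(U'),$$
where $U'\subseteq U$, $d_{U'}(v,v')\le\rho$, and every $i\notin U'$ has a witness at $(U,v)$. For the middle segment this follows from Claim 1, with $U=U'=U_s$, $v=s$ and $v'=t$. For the others, $v=v'$.

Since $d_{\sigma'}\le d_{U'}\le d_U\le\rho d_\sigma$, the triangle inequality gives
$$\lambda_{U'}(P)\le\rho\lambda_{\sigma'}(P)\le\rho(\rho\beta R+\rho+\beta R)\le H.$$
So $\ell_i(P)>H$ implies $i\notin U'$. Let $(\tau,u)$ be a witness for $i$ at $(U,v)$, and let $C=C_\tau(u)$. Then
$$d_\sigma(u_C,v)\le d_U(u_C,v)\le\rho\beta+\rho,\qquad d_{\sigma'}(u_C,v')\le d_{U'}(u_C,v')\le\rho\beta+2\rho.$$
Both bounds are at most $R$, so $P\in\mathcal P_{\tau,C}$. ∎

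The adaptive algorithm is used only to find a good charging. The charging does not depend on the demand.

**Lemma 4.1.** *Let $\mathcal B$ be an adaptive algorithm. Suppose that for each triple $(\tau,C,i)$ we are given a symmetric norm $X$ and a number $w\ge 0$ such that $\sum_{e\in E_C}\ell_i(e)x_e\le w\|x\|_X$ for all $x\ge0$. Then there is a charging such that, for every triple and every demand $D$,*
$$D(\Omega_{\tau,C,i})\le|I|\,w\,\kappa_X(\mathcal B)\,\mathrm{opt}_X(D|\Omega_{\tau,C,i}).$$

*Proof.* Fix $\tau$ and $C$ with $\Omega=\Omega_{\tau,C}$ nonempty. For $i\in\tau$, let $f_i(D)=w\,\kappa_X(\mathcal B)\,\mathrm{opt}_X(D)$, with the $w$ and $X$ given for $(\tau,C,i)$.

Any path joining a pair in $\Omega$ leaves the $d_\tau$-ball of radius $1$ about its first vertex. Its edges in $E_C$ therefore have total $\lambda_\tau$-length at least $1$. So every probability distribution $D$ on $\Omega$ satisfies
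$$1\le\sum_{i\in\tau}\sum_{e\in E_C}\ell_i(e)\,\mathcal B(D)_e\le\sum_{i\in\tau}f_i(D).$$

Let $Y_i$ be the set of $y\in\mathbb R_{\ge0}^\Omega$ with $\langle y,D\rangle\le f_i(D)$ for all demands $D$ on $\Omega$. This set is compact and convex, and Fact 3.2 gives $f_i(D)=\max_{y\in Y_i}\langle y,D\rangle$. By the minimax theorem, there are $y_i\in Y_i$ with $\sum_iy_i\ge1$ on all of $\Omega$. Assign each pair to an index $i$ at which $y_i\ge1/|I|$. Then
$$D(\Omega_{\tau,C,i})\le|I|\,\langle y_i,D|\Omega_{\tau,C,i}\rangle\le |I|\,f_i(D|\Omega_{\tau,C,i}).\qquad∎$$

### 4.2 The $\ell_p$ norms

Write $\theta=1/p$, and let $p'=1/(1-\theta)$ be the dual exponent. Changing $\theta$ by at most $1/L$ changes any competitive ratio by a factor at most $m^{1/L}\le2$. We may therefore restrict $\theta$ to a set $\Theta\subseteq\{0,1/L,\dots,1\}$.

Let $\Delta$ be the set of probability vectors on $E$. Let $M\subseteq\Delta$ consist of those with all entries at least $1/(2m)$. Fix $\rho\in[1,2m]$, which determines $H$, and let $\mathcal R$ be the set of integer powers of $2$ in $[1/(4mH),m]$. Then $|\mathcal R|=O(L)$. For $\mu\in M$, use the system
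$$I=\Theta\times\mathcal R,\qquad\ell_{\theta,r}=\mu^{1-\theta}/r.\tag{4.1}$$

**Lemma 4.2.** *If $K\ge1$ is an integer and $\rho=(2m)^{1/K^2}$, then the subsets of $I$ with at most $2K+1$ elements form a $\rho$-net.*

*Proof.* Let $U\subseteq I$ be nonempty. Write $\mu_e=(2m)^{-u_e}$ with $u_e\in[0,1]$. Choose $i(e)=(\theta_e,r_e)\in U$ maximizing $\ell_i(e)$, in a way that depends only on $u_e$. For any edges $e$ and $f$,
$$\log_{2m}\frac{\ell_{i(e)}(e)}{\ell_{i(f)}(e)}+\log_{2m}\frac{\ell_{i(f)}(f)}{\ell_{i(e)}(f)}=(\theta_e-\theta_f)(u_e-u_f).$$
Both terms on the left are nonnegative. Hence $\theta_e$ is a nondecreasing function of $u_e$, and the label $(\lfloor K\theta_e\rfloor,\lfloor Ku_e\rfloor)$ takes at most $2K+1$ values.

Choose one edge $f$ with each label, and let $\tau(U)$ consist of the indices $i(f)$. If $e$ has the same label as $f$, the right side above is at most $K^{-2}$. Thus $\lambda_U(e)\le\rho\,\ell_{i(f)}(e)$. ∎

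**Proposition 4.2.** *Suppose that for every $\mu\in M$ the system (4.1) has a $\rho$-net of size at most $T$. Then for every adaptive $\mathcal B$ there is an oblivious $\mathcal A$ with*
$$\kappa_p(\mathcal A)\le L^{O(1)}\rho^3T^3\,\kappa_p(\mathcal B)\qquad\text{whenever }1/p\in\Theta.$$

*Proof.* Fix $\mu\in M$. By Hölder's inequality, Lemma 4.1 applies to $i=(\theta,r)$ with $X=\ell_p$ and $w=\mu(E_C)^{1-\theta}/r$. Let $\mathcal A_\mu$ route each pair along the walk that Proposition 4.1 gives for this charging.

Fix $\theta\in\Theta$. For $i=(\theta,r)$, let $g_{\tau,C,i}$ be the sum of the indicator vectors of the paths $P\in\mathcal P_{\tau,C}$ with $\ell_i(P)\le2H$. A nonempty segment $P$ has $\mu^{1-\theta}(P)\in[1/(2m),m]$, so $H<\ell_{\theta,r}(P)\le2H$ for some $r\in\mathcal R$. Proposition 4.1 therefore gives the coordinatewise bound
$$\mathcal A_\mu(D)\le h\sum_{\tau,r}\sum_C\tilde D(\Omega_{\tau,C,i})\,g_{\tau,C,i},\qquad i=(\theta,r).$$

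For fixed $\tau$ and $r$, Fact 3.1 shows that the vector $(\mathrm{opt}_p(\tilde D|\Omega_{\tau,C,i}))_C$ has $\ell_p$ norm at most $2\,\mathrm{opt}_p(D)$. Apply Lemma 4.1, and then Hölder's inequality to the sum over $C$. For every $\nu\in\Delta$ we obtain
$$\langle\nu^{1-\theta},\mathcal A_\mu(D)\rangle\le\kappa_p(\mathcal B)\,\mathrm{opt}_p(D)\,F_{\mu,\theta}(\nu),\tag{4.2}$$
where
$$F_{\mu,\theta}(\nu)=2h|I|\sum_{\tau,r}\Big\|\Big(\mu(E_C)^{1-\theta}\,\frac{\langle\nu^{1-\theta},g_{\tau,C,i}\rangle}{r}\Big)_C\Big\|_{p'}.$$

On nonnegative vectors $\nu$, the function $F_{\mu,\theta}$ is continuous, monotone and homogeneous of degree $1-\theta$. It is also concave. For $\theta=1$ it is constant. For $\theta<1$ and $g\geq0$, the function $\langle\nu^{1/p'},g\rangle^{p'}$ is concave by the reverse Minkowski inequality, and nonnegative sums and $p'$-th roots preserve concavity.

Since $\langle\mu^{1-\theta},g_{\tau,C,i}\rangle/r\le2H\beta^2T^2$ and $\sum_C\mu(E_C)\le2\beta$, we have
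$$F_{\mu,\theta}(\mu)\le\Lambda:=8h|I||\mathcal R|H\beta^3T^3\le L^{O(1)}\rho^3T^3.$$

Given $(\nu_\theta)_{\theta\in\Theta}\in\Delta^\Theta$, define $\mu\in M$ by
$$\mu_e=\frac1{2m}+\frac1{2|\Theta|}\sum_\theta\nu_\theta(e).$$
Then $\nu_\theta\le2|\Theta|\mu$ for each $\theta$, so $\sum_\theta F_{\mu,\theta}(\nu_\theta)\le2|\Theta|^2\Lambda$. By Lemma 3.1, there is a finitely supported distribution of $\mu$ such that $\mathbb E_\mu\sum_\theta F_{\mu,\theta}(\nu_\theta)<3|\Theta|^2\Lambda$ on all of $\Delta^\Theta$.

Let $\mathcal A$ be the corresponding mixture of the algorithms $\mathcal A_\mu$. Average (4.2) over $\mu$, and use the identity $\|x\|_p=\max_{\nu\in\Delta}\langle\nu^{1-\theta},x\rangle$ for $x\ge0$. This gives $\kappa_p(\mathcal A)\le3|\Theta|^2\Lambda\,\kappa_p(\mathcal B)$. ∎

*Proof of Theorem 2.1.* Let $\Theta$ be the whole grid, and use Lemma 4.2 with $K=\lceil(L/\log L)^{1/3}\rceil$. Then $\log\rho=O(L/K^2)$. Also $T\le(|I|+1)^{2K+1}$, so $\log T=O(K\log L)$. Both quantities are $O(L^{1/3}(\log L)^{2/3})$, and Proposition 4.2 gives the first statement.

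For $k$ prescribed exponents we may take $|\Theta|\le k$. The sets containing at most one pair $(\theta,r)$ for each $\theta$ form a $1$-net, since only the least $r$ matters. There are at most $(|\mathcal R|+1)^k$ of them, which gives the second statement. ∎

### 4.3 Symmetric norms

*Proof of Theorem 2.2.* Let $\mathcal B$ be adaptive, with $\alpha=\pi_{\rm sym}(\mathcal B)$. Take $\rho=1$ and $b=2^{\lceil\sqrt L\rceil}$. Let $\mathcal S$ be the set of integer powers of $b$ in $[1/(8mHb),m]$, so that $|\mathcal S|=O(\sqrt L)$. For $\mu\in M$, use the system
$$I=\mathcal S\times\mathcal S,\qquad\ell_{a,c}(e)=\min(1/a,\ \mu_e/c).$$
The function $\lambda_U$ depends only on the coordinatewise minimal elements of $U$. Hence the antichains of $I$ form a $1$-net. An antichain is determined by its two projections, so we may take $T=4^{|\mathcal S|}$.

By (3.1), Lemma 4.1 applies to $i=(a,c)$ with $w=1/a$ and the top-$k$ norm for $k=a\mu(E_C)/c$. Let $\mathcal A_\mu$ route along the resulting walks.

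Split each path into at most $L+2$ *parts*, grouping its edges by $\lfloor\log_2\mu_e\rfloor$. For a nonempty part $Q$ of a segment $P$, choose $a,c\in\mathcal S$ with
$$4Ha\le|Q|<4Hba,\qquad4Hc\le\mu(Q)<4Hbc.\tag{4.3}$$
Each $e\in Q$ has $\mu_e\ge\mu(Q)/(2|Q|)$, and hence $\ell_{a,c}(e)\ge2H/|Q|$. Therefore $\ell_{a,c}(P)>H$.

For $i=(a,c)$, let $g_{\tau,C,i}$ be the sum of the indicator vectors of all parts of paths in $\mathcal P_{\tau,C}$ that satisfy (4.3). Put $H'=4Hb(L+2)\beta^2T^2$. Proposition 4.1 gives
$$\mathcal A_\mu(D)\le h\sum_{\tau,C,i}\tilde D(\Omega_{\tau,C,i})\,g_{\tau,C,i},\qquad\|g_{\tau,C,i}\|_1\le H'a,\qquad\langle\mu,g_{\tau,C,i}\rangle\le H'c.$$

Let $x$ be any load of $\tilde D$. Fix $\eta\ge0$ and put $\varphi(x)=\sum_e(x_e-\eta)_+$. This function is monotone and superadditive on nonnegative vectors. By Fact 3.1, there are loads $x_{\tau,C,i}$ of $\tilde D|\Omega_{\tau,C,i}$ with $\sum_C\varphi(x_{\tau,C,i})\le\varphi(x)$ for every $\tau$ and $i$. Lemma 4.1 and (3.1) give
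$$\tilde D(\Omega_{\tau,C,i})\le|I|\,\alpha\Big(\frac{\eta\,\mu(E_C)}c+\frac{\varphi(x_{\tau,C,i})}a\Big).$$
Consequently $\mathcal A_\mu(D)\le\alpha(\eta y_\mu+z_\mu)$, where
$$y_\mu=h|I|\sum_{\tau,C,i}\frac{\mu(E_C)}c\,g_{\tau,C,i},\qquad z_\mu=h|I|\sum_{\tau,C,i}\frac{\varphi(x_{\tau,C,i})}a\,g_{\tau,C,i}.$$
The vector $y_\mu$ does not depend on $D$, $x$ or $\eta$. With $\Lambda=2\beta h|I|^2TH'=\exp(O(\sqrt L))$, we have
$$\langle\mu,y_\mu\rangle\le\Lambda,\qquad\|z_\mu\|_1\le\Lambda\varphi(x).$$

For $\nu\in\Delta$, the choice $\mu_e=\nu_e/2+1/(2m)$ gives $\langle\nu,y_\mu\rangle\le2\Lambda$. By Lemma 3.1, some finitely supported distribution of $\mu$ has $\|\mathbb E_\mu y_\mu\|_\infty\le3\Lambda$. The corresponding mixture $\mathcal A$ satisfies, for every $k$,
$$\|\mathcal A(D)\|_{(k)}\le3\Lambda\alpha\,(k\eta+\varphi(x)).$$
Minimizing over $\eta$ gives $\|\mathcal A(D)\|_{(k)}\le3\Lambda\alpha\|x\|_{(k)}$. We may take $x$ to be twice any load of $D$, so Theorem 3.1 gives $\pi_{\rm sym}(\mathcal A)\le6\Lambda\alpha$. ∎

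## 5 Cables and lower bounds

### 5.1 The graph

Let $\mathcal N$ be either the family of $\ell_p$ norms or the family of top-$k$ norms for integers $k\geq 1$, together with $\ell_1$. We apply these norms to vectors of any length.

A *cable* of length $a$ and width $w$ is a path of $a$ steps, each consisting of $w$ parallel edges. Its *vector* has $aw$ entries equal to $1/w$, and is the load of one unit spread evenly. Averaging over parallel edges increases no symmetric norm, so we always spread flow evenly in this way.

A *block* $B$ is a sequence of cables in series. Its norm $\|B\|$ is the norm of the concatenation of their vectors. A *link of type $B$* consists of three copies of $B$ in series.

Let $2\le q\le J$ be integers and let $N=q^J$. Given blocks $A$, $S_j$ and $P_{j,i}$ for $j\in[J]$ and $i\in[q]$, build a graph as follows. Its *junctions* are $o$, $o'$, and vertices $s_z,t_z$ for each word $z\in[q]^J$. They are joined by three kinds of links.

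- For each $z$, *access links* of type $A$ join $s_z$ to $o$ and $t_z$ to $o'$.
- For each $j$, a *shared link* of type $S_j$ joins $o$ to $o'$.
- For each $z$ and $j$, a *private link* of type $P_{j,z_j}$ joins $s_z$ to $t_z$.

This graph is series-parallel, and hence planar.

In this section, $\lesssim$, $\gtrsim$ and $\approx$ hide factors $J^{O(1)}$. Each block will have $O(J)$ cables, so its norm is $\approx$ the largest norm of one of its cables. Let $A/N$ be obtained from $A$ by multiplying the width of each cable by $N$ and dividing its length by $N$. Its vector is that of $A$ divided by $N$. We shall choose blocks with the following properties.

**(B1)** Every $S_j$ and $P_{j,i}$ contains the cables of $A/N$. In every norm of $\mathcal N$, $\|S_j\|\lesssim\|A\|$.

**(B2)** For each norm of $\mathcal N$, one of two cases holds.

- (a) All private types satisfy $\|P_{j,i}\|\gtrsim\|A\|$.
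- (b) All private types but one, $P_{j,i}$, satisfy this bound, and $\|S_{j'}\|\lesssim\|A\|/N$ for every $j'\ne j$.

**(B3)** For all $j$ and $i$, $\|P_{j,i}\|_1\gtrsim N^2\|A\|_1$.

**(B4)** For all $j$ and $i$, there is a norm of $\mathcal N$ in which $\|S_j\|\gtrsim\|A\|$ and the concatenation of $N$ copies of $P_{j,i}$ has norm $\lesssim N^{-1/2}\|A\|$.

**Lemma 5.1.** *Under (B1)–(B4), every oblivious algorithm has ratio $\gtrsim N^{3/2}$ in some norm of $\mathcal N$.*

*Proof.* A unit demand between $s_z$ and $t_z$ has optimal $\ell_1$ cost $\lesssim\|A\|_1$, by way of a shared link. If the algorithm sends at least half of such a demand along paths using private links, (B3) gives ratio $\gtrsim N^2$.

Otherwise every pair $(s_z,t_z)$ sends at least half a unit through shared links. Then, for some $j$ and $i$, the pairs with $z_j=i$ together send at least $N/(2Jq)$ through the $j$th shared link. Give each of these pairs a unit demand, and take the norm in (B4). The algorithm pays $\gtrsim N\|A\|$. Routing each pair on its private link of type $P_{j,i}$ costs $\lesssim N^{-1/2}\|A\|$. ∎

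**Lemma 5.2.** *Under (B1)–(B4), every demand between junctions has a routing whose cost is $\lesssim N$ times the optimum in every norm of $\mathcal N$.*

*Proof.* Let $\delta(v)$ be the total demand having $v$ as an endpoint. Take two distinct words with the two largest values of $\delta(s_z)$, and let $j^*$ be a coordinate in which they differ. Route everything in the tree formed by the access links and the $j^*$th shared link. The access link at $v\in\{s_z,t_z\}$ carries $\delta(v)$. The shared link carries the total demand $W$ between the two sides $\{o\}\cup\{s_z\}_z$ and $\{o'\}\cup\{t_z\}_z$.

Fix a norm, scaled so that $\|A\|=1$, and scale the demand so that its optimum is $1$. Let $F_\gamma$ be the flow through a link $\gamma$ in an optimal routing. If $\gamma$ has type $B$, then $F_\gamma\le1/\|B\|$. In particular $F_\gamma\le N$, by (B1).

For $v\in\{s_z,t_z\}$, the value $\delta(v)$ is at most the sum of $F_\gamma$ over the $J+1$ links at $v$. Each of these links contains the cables of $A$ or of $A/N$. Our load on the access links is therefore dominated by a sum of $2(J+1)$ vectors, each at most $N$ times a rearranged part of the optimal load. Its norm is at most $2(J+1)N$.

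It remains to show $W\|S_{j^*}\|\lesssim N$. The value $W$ is at most the sum of $F_\gamma$ over the $J$ shared links and the $JN$ private links. The shared links contribute at most $JN$.

In case (a) of (B2), each private link contributes $\lesssim1$, so $W\lesssim N$. In case (b) with $j\ne j^*$, we have $W\lesssim N^2$ and $\|S_{j^*}\|\lesssim1/N$.

Consider case (b) with $j=j^*$, and call the links of type $P_{j,i}$ exceptional. All other private links, and all access links, have $F_\gamma\lesssim1$. Hence $\delta(s_z)\lesssim1$ whenever $z_j\ne i$. This applies to at least one of our two words. So all but the largest of the values $\delta(s_z)$ are $\lesssim1$. The largest is $\lesssim N$, and thus $\sum_z\delta(s_z)\lesssim N$.

A path through the exceptional link at $s_z$ either has $s_z$ as an endpoint or uses another link at $s_z$. That exceptional link therefore has $F_\gamma\lesssim\delta(s_z)+1$. Summing over all links gives $W\lesssim N$, and $\|S_{j^*}\|\lesssim1$ completes the proof. ∎

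The three copies in each link allow us to handle the remaining vertices.

**Lemma 5.3.** *If ratio $\alpha$ in all norms of $\mathcal N$ can be achieved adaptively for demands between junctions, then ratio $7\alpha+6$ can be achieved for all demands.*

*Proof.* To each pair $(u,v)$ we assign at most two stretches of links, called stubs.

First suppose $u$ and $v$ are interior to the same link. One of its three copies has neither vertex in its interior. If the stretch between $u$ and $v$ contains a whole copy, the stubs are the two outer stretches. Otherwise the only stub is the stretch between $u$ and $v$, and the pair is routed entirely on it.

In every other case, each endpoint interior to a link gets a stub leading to one end of that link. Choose this end so that the stretch leading to the opposite end contains a whole copy.

For each stub, every simple $u$–$v$ path either traverses the stub or traverses a whole copy in the stub's link. Let $x$ be any evenly spread load of $D$. Let $\hat x$ be the sum of its three images under cyclic shifts of the copies within every link. Routing all demands along their stubs gives load at most $2\hat x$, whose norm is at most $6\|x\|$.

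The remaining demand is between junctions. Combining the stubs with the routing that gives $x$ shows that its optimum is at most $7\|x\|$. Apply the given algorithm to it. ∎

### 5.2 Choosing the blocks

*Proof of Theorem 2.3.* We give one choice of blocks for each family of norms.

**The $\ell_p$ norms.** Take $q=J$ and $Q=18J^2$. Write $\theta=1/p$ and $\xi=6J\theta$. To an affine function $f(\theta)=\sigma\theta-\omega$, with integers $|\sigma|,|\omega|\le Q$, associate the cable with $N^{3Q+\sigma}$ edges and width $N^{Q+\omega}$. Its length is a positive integer, and its $\ell_p$ norm is
$$N^{3Q\theta-Q}\,N^{f(\theta)}.$$
The first factor is common to all such cables. For $j,i\in[J]$, put
$$a_j=j\xi-\tfrac32j(j-1),\qquad\xi_{j,i}=3j-2+\frac{2i-1}{2J}.$$

Let $A$ consist of the cables of $a_1,\dots,a_J$. Then $A/N$ consists of the cables of $a_1-1,\dots,a_J-1$. Let $S_j$ consist of $A/N$ and the cable of $a_j$. Let $P_{j,i}$ consist of $A/N$ and the cables of the $2J$ functions
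$$a_{j'}-1\pm2J(\xi-\xi_{j,i}),\qquad j'\in[J].$$
As functions of $\theta$, all of these have integer coefficients bounded by $Q$. We obtain
$$\frac{\|S_j\|_p}{\|A\|_p}\approx N^{\max(-1,\ a_j-\max_{j'}a_{j'})},\qquad\frac{\|P_{j,i}\|_p}{\|A\|_p}\approx N^{-1+2J|\xi-\xi_{j,i}|}.$$

Property (B1) is immediate. The second exponent is negative only when $|\xi-\xi_{j,i}|<1/(2J)$. These intervals are disjoint, and the interval for $(j,i)$ lies in $[3j-2,3j-1]$. Since $a_{j+1}-a_j=\xi-3j$, on that range we have $a_{j'}\le a_j-1$ for every $j'\ne j$. This proves (B2).

At $p=1$ we have $\xi-\xi_{j,i}\ge3J$, which gives (B3). For (B4), take $\xi=\xi_{j,i}$. Then $\theta\le1/2$, so taking $N$ copies multiplies the norm by at most $N^{1/2}$.

The graph has $N^{O(J^2)}=\exp(O(J^3\log J))$ edges. By Lemmas 5.1–5.3,
$$\mathrm{Obl}/\mathrm{Ad}\ge N^{1/2}J^{-O(1)}=\exp(\Omega(J\log J)).$$

**The top-$k$ norms.** Take $q=2$. For $1\le r\le4J+1$, let $K_r$ be the cable of length and width $N^{2r}$. Writing $k=N^{4\xi}$, we have
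$$\|K_r\|_{(k)}=\sqrt k\,N^{-2|\xi-r|}.$$
Put $r(j,i)=4j+2i-4$; these are distinct even numbers in $[4J]$. Let $A$ consist of $K_1,\dots,K_{4J}$. Let $S_j$ consist of $A/N$, $K_{r(j,1)}$ and $K_{r(j,2)}$. Let $P_{j,i}$ consist of $A/N$ and all of $K_1,\dots,K_{4J+1}$ except $K_{r(j,i)}$.

Property (B1) is immediate, and the cable $K_{4J+1}$ gives (B3). For (B2), let $r^*\in[4J]$ be nearest to $\xi$, so that $\|A\|\approx\|K_{r^*}\|$. Every private type contains $K_{r^*}$, except $P_{j,i}$ if $r(j,i)=r^*$. In that event, each $r=r(j',i')$ with $j'\ne j$ has $|r-r^*|\ge2$, and hence $|\xi-r|\ge|\xi-r^*|+1$. This gives $\|S_{j'}\|\lesssim\|A\|/N$.

For (B4), let $r=r(j,i)$ and $k=N^{4r}$, so that $\|A\|\approx\|S_j\|\approx N^{2r}$. Consider $N$ copies of $P_{j,i}$, and index the cables of $A/N$ as in $A$. The cables of index less than $r$ have total $\ell_1$ norm $\lesssim N^{2r-1}$. All other entries are at most $N^{-2r-1}$, and so contribute at most $N^{2r-1}$ to the top-$k$ norm. The total is $\lesssim\|A\|/N$.

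The graph has $N^{O(J)}=\exp(O(J^2))$ edges. By Lemmas 5.1–5.3 and Theorem 3.1,
$$\mathrm{Obl}_{\rm sym}/\mathrm{Ad}_{\rm sym}\ge N^{1/2}J^{-O(1)}=\exp(\Omega(J)).$$

**Simple graphs with exactly $m$ edges.** Choose $J$ so that the graph has at most $m/2$ edges. We can take $J=\Theta((\log m/\log\log m)^{1/3})$ in the first construction and $J=\Theta(\sqrt{\log m})$ in the second. Subdivide every edge once, and attach pendant edges at $o$ until there are $m$ edges. The result is simple and planar.

For demands between old vertices, each entry of the load is duplicated. This changes each norm of $\mathcal N$ by a factor between $1$ and $2$, so the oblivious lower bound survives up to a constant.

An adaptive algorithm can first move each new endpoint to a fixed old neighbor. In any routing, the demand at a new vertex uses its one or two incident edges. So this step costs $O(1)$ times the optimum, and it increases the optimum by at most a constant factor. The adaptive upper bound thus survives as well. Substituting the values of $J$ proves the theorem. ∎

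**Remark 1.** On these graphs the adaptive ratio that we obtain is $NJ^{O(1)}$, which is itself larger than any power of $\log m$. Theorem 2.3 does not determine the largest possible value of $\mathrm{Obl}(G)$ among graphs for which $\mathrm{Ad}(G)$ is polylogarithmic.

### 5.3 Linear algorithms

*Proof of Proposition 2.1.* Take the block consisting of one edge followed by a cable of length and width $r$. Arrange three copies of it in a cycle. Any two vertices divide the cycle into two arcs, at least one of which contains a whole copy. Fix such an arc, and route the pair along the other one. As in Lemma 5.3, the resulting load is at most the sum of the three rotations of any evenly spread load of the same demand. Hence $\mathrm{Obl}_{\rm sym}\le3$.

A linear algorithm defines a linear map $\Psi$ from zero-sum vectors on the vertices to flows having that divergence. Given a flow $f$, place demand $|f(e)|$ between the endpoints of each edge $e$. The algorithm's load on this demand dominates $|\Psi(\operatorname{div}f)|$, so
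$$\|\Psi(\operatorname{div}f)\|_p\le\kappa_p\|f\|_p.$$

Let $f_1$ send one unit clockwise on each of the three single edges. Let $f_2$ send one unit counterclockwise through each of the three cables. These flows have the same divergence, and $\|f_1\|_1=3$ and $\|f_2\|_\infty=1/r$. For some real $c$, the flow $\Psi(\operatorname{div}f_1)$ sends $c$ clockwise on each single edge and $c-1$ clockwise through each cable. Thus $\kappa_\infty\ge r|c|$ and $\kappa_1\ge r|1-c|$, and one of these is at least $r/2$. ∎
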